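\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\underline{Step #1.}}
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Singular arcs in a model for biofuel production:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghezzi and Piccoli on optimal feeding of a bioreactor with three substrates and affine metabolic rates, for positive initial biomass. One differentiation argument shows that the three switching functions have finitely many common zeros. Some control is therefore bang-bang on every interval on which each switching function is identically zero or almost everywhere nonzero, which is the case treated in the original proof. The argument also covers all sufficiently short intervals, but not arbitrary long ones. A conservation law gives the polynomial constraint on singular arcs, with a polynomial of degree one whose constant term depends on the initial state. The original nondegeneracy assumption is not needed. A separate example shows that the generic bang-bang property, which was inferred from the theorem, fails for some values of the model constants.
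\end{abstract}

\section{Introduction}

Ethanol for fuel can be obtained by growing yeast in a fed-batch reactor, and the yield depends on when the substrates are supplied. Dynamic flux balance models describe this process by coupling the mass balances of the reactor with a linear program for the metabolism \cite{hhm}. The feeding rates enter affinely, so the Pontryagin Maximum Principle places each of them at a bound wherever its switching function is nonzero. What remains is to understand the singular arcs, on which this rule gives no information.

Ghezzi and Piccoli \cite{gp} studied this question with glucose, xylose and oxygen feeds as controls. They assume that the growth and ethanol production rates are affine in the uptake rates, with a nondegeneracy condition on the coefficients. Their main result \cite[Theorem 1]{gp} makes two assertions about an optimal solution.
\begin{itemize}
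\item[(A)] On every interval, at least one control is bang-bang.
\item[(B)] On a singular arc, either (i) the trajectory lies in the zero set of some polynomial, or (ii) the glucose control is singular and the xylose control is bang-bang. If there is no preferred substrate, then (i) holds.
\end{itemize}
Their proof, the only one we know, computes the equilibria of the adjoint system and then examines the seven possible sets of singular controls, using repeated differentiation and determinants.

In this paper we replace that case analysis by two observations. First, the vector of switching functions never vanishes together with its first two derivatives. Here we use the adjoint variables and the uniqueness argument of \cite[Steps 1 and 2]{gp}. Second, the system has a linear first integral. Such integrals are the classical reaction invariants of chemical engineering \cite{faa,sab}.

Three points about the statement need to be made explicit.
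\begin{enumerate}
\item We assume that the initial biomass is positive, as the proof in \cite{gp} does tacitly. Without biomass all feasible controls are optimal and (A) is false.
\item The proof of (A) in \cite{gp} shows that the three controls cannot be singular on the same interval. This gives a bang-bang control on intervals where each switching function is identically zero or almost everywhere nonzero. We prove (A) for these intervals and also for all sufficiently short ones. For other intervals the wording of (A) goes beyond both proofs, and we do not know whether it holds.
\item We prove (B) as stated, with a nonzero polynomial. Its constant term depends on the initial state and it vanishes on nonsingular arcs too, so it does not show that singular arcs are rare. In \cite{gp}, (B) is used to conclude that optimal controls are bang-bang for generic initial states when there is no preferred substrate. We show that this conclusion is false in general. We also show that polynomials of the kind sought there, of bounded degree and determined by the model constants alone, need not exist.
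\end{enumerate}

Section~\ref{form} sets up the problem. Section~\ref{extr} recalls the Maximum Principle, and Section~\ref{multi} contains the whole proof of the theorem. Sections~\ref{two} and~\ref{one} are complements, which that proof does not use. They ask when the polynomial can be chosen independently of the initial state, and the second contains the counterexample. Section~\ref{concl} compares the results with \cite{gp}.

\section{Problem formulation}\label{form}

We use the state variables of \cite{gp}. The cumulative feeds are $x_1,x_2,x_3$. The amounts of glucose, xylose, oxygen, ethanol and biomass are $x_4,\dots,x_8$, and $x_9$ is the volume. The dynamics is
\begin{equation}\label{sys}
\dot x_i=u_i,\quad \dot x_{3+i}=Fu_i-v_ix_8\quad(i=1,2,3),\qquad
\dot x_7=v_ex_8,\quad \dot x_8=\mu x_8,\quad \dot x_9=F,
\end{equation}
with uptake rates
\begin{gather*}
v_1=v_{g\max}\frac{x_4}{k_gx_9+x_4}\,\frac{x_9}{x_9+x_7/k^g_{ie}},\qquad
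v_3=v_{o\max}\frac{x_6}{k_ox_9+x_6},\\
v_2=v_{z\max}\frac{x_5}{k_zx_9+x_5}\,\frac{x_9}{x_9+x_7/k^z_{ie}}\,\frac{x_9}{x_9+x_4/k_{ig}}.
\end{gather*}
All these constants are positive. We also allow the last factor of $v_2$ to be omitted, and then say that there is \emph{no preferred substrate}. Throughout we assume hypothesis (H2) of \cite{gp}.
\begin{itemize}
\item[(H2)] For some $a_i,b_i>0$ and $\bar\mu,\bar v\ge0$, with $(\beta_1,\beta_2,\beta_3)=(b_1,b_2,-b_3)$,
\[
\mu=\bar\mu+\sum_{i=1}^3a_iv_i,\qquad v_e=\bar v+\sum_{i=1}^3\beta_iv_i .
\]
\end{itemize}
The initial state $x^0$ belongs to
\[
\mathcal D=\{x\in\R^9\mid x_1=x_2=x_3=0,\ \ x_4,\dots,x_7\ge0,\ \ x_8,x_9>0\}.
\]
Trajectories take values in the open set where $x_9$ and the denominators above are positive. By \eqref{sys} they satisfy $x_4,x_5,x_6\ge0$ and $x_8>0$. Given $t_f>0$ and $\bar u\in(0,3t_f]$, the problem is
\begin{equation}\label{ocp}
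\text{maximize } x_7(t_f)\ \text{ over measurable } u:[0,t_f]\to[0,1]^3
\text{ with } (x_1+x_2+x_3)(t_f)=\bar u .
\end{equation}

\section{Analysis of extremal trajectories}\label{extr}

Write \eqref{sys} as $\dot x=f(x,u)$, and set $H=\langle\lam,f(x,u)\rangle$ and $\partial_k=\partial/\partial x_k$. Let $(u,x)$ solve \eqref{ocp}. By the Maximum Principle \cite[Theorem 6.3.1]{bp}, there are $(\nu_0,\nu_1)\ne(0,0)$ with $\nu_0\ge0$ and a solution of
\begin{equation}\label{pmp}
\dot\lam=-\nabla_xH,\qquad \lam(t_f)=(\nu_1,\nu_1,\nu_1,0,0,0,\nu_0,0,0),
\end{equation}
such that $u(t)$ maximizes $H$ for almost every $t$. As $H$ does not depend on $x_1,x_2,x_3$, the coefficient of $u_i$ in $H$ is the \emph{switching function}
\[
\ph_i=\nu_1+F\lam_{3+i}.
\]
Thus, almost everywhere, $u_i=1$ where $\ph_i>0$ and $u_i=0$ where $\ph_i<0$.

All intervals below have positive length. On an interval, $u_i$ is \emph{bang-bang} if $u_i\in\{0,1\}$ almost everywhere, and \emph{singular} if $\ph_i\equiv0$. A \emph{singular arc} is an interval on which $\ph_1\ph_2\ph_3\equiv0$. An interval has \emph{fixed type} if each $\ph_i$ is either identically zero or almost everywhere nonzero on it.

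We use the quantities called $A,B,C,D$ in \cite{gp}, namely
\[
q_i=\lam_{3+i}-\beta_i\lam_7-a_i\lam_8\quad(i=1,2,3),\qquad D=\bar v\lam_7+\bar\mu\lam_8 .
\]
The part of $H$ that depends on $x$ is $x_8(D-\sum_iq_iv_i)$, so
\begin{equation}\label{adj}
\dot\lam=\sum_{i=1}^3q_i\nabla(x_8v_i)-D\,\nabla x_8 .
\end{equation}
The control does not appear here, and hence $\lam$ is $C^1$.

\subsection{Multi-input case}\label{multi}

\begin{theorem}\label{main}
Assume (H2), with or without a preferred substrate. Let $(u,x)$ solve \eqref{ocp} with $x^0\in\mathcal D$, so that $x_8^0>0$.
\begin{itemize}
\item[(a)] The functions $\ph_1,\ph_2,\ph_3$ have finitely many common zeros. In particular, on every interval some control is not singular, and on every interval of fixed type some control is bang-bang. Moreover, there is $\delta>0$, depending on the solution, such that on every interval of length at most $\delta$ some control is bang-bang with at most one switch.
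\item[(b)] There is a nonzero linear form $L$, depending only on $F$ and the constants in (H2), such that the polynomial $P=L-L(x^0)$ vanishes at $x(t)$ for all $t\in[0,t_f]$. In particular, alternative (i) of (B) holds on every singular arc.
\end{itemize}
\end{theorem}

The condition $a_1b_3-a_3b_1\ne0$ of \cite{gp} is not required.

\medskip
\noindent{\it Proof.}
\underline{Switching functions.}
Let $\ph=(\ph_i)$, $q=(q_i)$ and $a=(a_i)$. By \eqref{adj},
\begin{equation}\label{M}
\dot\ph=Mq,\qquad M_{ij}=Fx_8\,\partial_{3+i}v_j .
\end{equation}
The matrix $M(t)$ is continuous and triangular with positive diagonal, so it is invertible.

If $q$ and $D$ vanish at the same time, then $\lam$ is constant, by uniqueness for the linear equation \eqref{adj}. In that case \eqref{pmp} gives $0=q_1=-b_1\nu_0$, and so $\ph_i\equiv\nu_1\ne0$ for all $i$. Consequently,
\begin{equation}\label{nz}
\text{if some $\ph_i$ has a zero, then $(q,D)$ vanishes nowhere.}
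\end{equation}

Suppose that $\ph(t_0)=\dot\ph(t_0)=0$. Then $q(t_0)=0$ by \eqref{M}, and $D(t_0)\ne0$ by \eqref{nz}. Equation \eqref{adj} gives $\dot q(t_0)=D(t_0)a$, whence
\[
\lim_{t\to t_0}\frac{\dot\ph(t)}{t-t_0}=D(t_0)M(t_0)a\ne0 .
\]
So at every $t_0\in[0,t_f]$ one of $\ph,\dot\ph,\ddot\ph$ is nonzero, and some $\ph_i$ has no zero in a punctured neighborhood of $t_0$. In that neighborhood $u_i$ is bang-bang and can switch only at $t_0$. Finitely many such neighborhoods cover $[0,t_f]$. This proves (a), with $\delta$ a Lebesgue number of the cover.

\smallskip
\underline{Conservation law.}
Set
\[
L_a=x_8+\sum_{i=1}^3a_i(x_{3+i}-Fx_i),\qquad L_b=x_7+\sum_{i=1}^3\beta_i(x_{3+i}-Fx_i).
\]
The derivative of $x_{3+i}-Fx_i$ is $-v_ix_8$, so (H2) gives
\begin{equation}\label{bal}
\dot L_a=\bar\mu x_8,\qquad \dot L_b=\bar vx_8 .
\end{equation}
Take $L=L_a$ if $\bar\mu=0$, and $L=\bar\mu L_b-\bar vL_a$ otherwise. Then $L$ is constant along the trajectory. It is nonzero, since it contains $x_8$ in the first case and $x_7$ in the second. This proves (b).
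\fin

\subsection{Arcs with two singular controls}\label{two}

For arcs with two singular controls, Steps 3--5 in \cite{gp} give more than (B) states: apart from alternative (ii), the fixed polynomial $x_4x_5x_6$ vanishes. The three cases can be treated together.

\begin{proposition}\label{ptwo}
In the setting of Theorem~\ref{main}, let $\{i,j,k\}=\{1,2,3\}$ and let $u_i,u_j$ be singular on an interval. Then $u_k$ is bang-bang on it. If $k\ne2$, or if there is no preferred substrate, then also $x_{3+k}\equiv0$ on it.
\end{proposition}

\noindent{\it Proof.}
The first claim follows from Theorem~\ref{main}(a). Under the assumption of the second, \eqref{M} gives $q_i=q_j=0$. Hence $\beta_l\dot\lam_7+a_l\dot\lam_8=0$ for $l=i,j$. If $k\ne3$, these two equations are independent, because $\beta_i\beta_j<0$. If $k=3$, then $\dot\lam_7=0$ by \eqref{adj}. In both cases $\dot\lam_7=\dot\lam_8=0$, so $D$ is constant and
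\[
q_k\,\partial_7v_k=0,\qquad q_kv_k=D .
\]
By \eqref{nz}, $q_k$ has no zero on the interval. For $k\ne3$ we get $\partial_7v_k=0$, which means $x_{3+k}=0$. For $k=3$,
\[
0=\frac{d}{dt}(q_3v_3)=Fq_3(u_3\partial_6v_3+\partial_9v_3),
\]
that is, $x_6/x_9=u_3\in\{0,1\}$ almost everywhere. By continuity $x_6\equiv0$ or $x_6\equiv x_9$. The latter is impossible, as it would give $\dot x_6<F=\dot x_9$.
\fin

\subsection{Arcs with one singular control}\label{one}

When only one control is singular, the situation is different.

\begin{proposition}\label{pone}
For every integer $d\ge1$ there are model constants satisfying (H2) and $a_1b_3-a_3b_1\ne0$, with no preferred substrate, for which the following hold.
\begin{itemize}
\item[(a)] For some $t_f,\bar u$ and all $x^0$ in a nonempty open subset of $\mathcal D$, problem \eqref{ocp} has solutions, and each solution has an arc on which $\ph_1,\ph_3<0$, $\ph_2\equiv0$ and $0<u_2<1$ almost everywhere.
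\item[(b)] No nonzero polynomial in $(x_4,\dots,x_9)$ of degree at most $d$ vanishes on all optimal arcs of this kind, as $x^0,t_f,\bar u$ vary.
\end{itemize}
\end{proposition}

\begin{remark}
Step 6 in \cite{gp} seeks such a polynomial as a $3\times3$ determinant, obtained by differentiating $q_2=0$ three times. The third derivative contains $\ddot x_7$ and $\ddot x_8$, hence $\dot x_5$ and the singular control $u_2$. In general the determinant is therefore not a function of the state alone.
\end{remark}

We first need a criterion for a rapidly oscillating switching function to vanish identically. It is a variant of the finite-time extinction known from Fuller's problem and related fourth-order equations \cite{fuller,bm,bernis,zb}. The proof combines the usual monotone quantity for such equations with a doubling argument as in \cite{pqs}.

\begin{lemma}\label{ext}
For every $K\ge1$ there is $\delta>0$ with the following property. Let $g_1,g_2:[0,1]\to[1/K,K]$ be $K$-Lipschitz, and let $z_1,\dots,z_4$ be Lipschitz functions on $[0,1]$ with
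\begin{equation}\label{chain}
z_1'=g_1z_2,\quad z_2'=g_2z_3,\quad z_3'=z_4,\quad |z_4'|\le K,\quad z_1z_4'\le-|z_1|/K
\end{equation}
almost everywhere. If $z_1$ has a zero in every subinterval of length $\delta$, then $z_1\equiv0$ on $[1/3,2/3]$.
\end{lemma}

\noindent{\it Proof.}
Suppose there are counterexamples with $\delta\to0$, and put $R=\delta^{-1/2}$. Start from a component of $\{z_1\ne0\}$ that meets $[1/3,2/3]$. Whenever the current component, of length $\ell$, lies within distance $R\ell$ of one of length greater than $2\ell$, move to that one. All lengths are at most $\delta$, so the process stops after a total displacement $O(R\delta)=o(1)$. Let $(s_0,s_0+\ell)$ be the last component, and set
\[
y_k(s)=\ell^{k-5}z_k(s_0+\ell s),\qquad |s|\le R .
\]
These functions satisfy \eqref{chain} with coefficients $g_i(s_0+\ell s)$, and $|y_4(1)-y_4(0)|\ge1/K$.

The function $y_1$ has a zero in every subinterval of length $3$. By Rolle's theorem, $y_k$ has one in every subinterval of length $3^k$. As $|y_4'|\le K$, this bounds $y_4,y_3,y_2,y_1$ in turn in terms of $K$ alone. A subsequence converges locally uniformly, with $y_4'$ converging weakly-$*$, to a bounded solution of \eqref{chain} on $\R$ with constant $g_1,g_2$ and $y_4(1)\ne y_4(0)$.

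For this limit, $Q=g_1y_2y_3-y_1y_4$ is bounded and satisfies
\[
Q'=g_1g_2y_3^2-y_1y_4'\ \ge\ g_1g_2y_3^2+|y_1|/K\ \ge\ \theta Q^2
\]
for some $\theta>0$. So $Q$ is monotone and square integrable on $\R$, which forces $Q\equiv0$. Then $y_3\equiv0$ and $y_4\equiv0$, a contradiction.
\fin

In the example xylose is consumed quickly, so the biomass can follow a prescribed curve. Glucose and oxygen have small yields, and they reward the biomass for staying near one particular curve.

\medskip
\noindent{\it Proof of Proposition~\ref{pone}.}
For a large integer $n$ put $\eps=e^{-\sqrt n}$ and choose
\begin{gather*}
F=a_2=b_2=k^g_{ie}=1,\qquad a_3=b_1=b_3=\bar v=\eps,\qquad a_1=2\eps,\qquad \bar\mu=0,\\
k_g=k_z=k_o=k^z_{ie}=v_{g\max}=v_{o\max}=1/\eps,\qquad v_{z\max}=n/\eps .
\end{gather*}
Then $a_1b_3-a_3b_1=\eps^2$ and
\[
v_1=\frac{x_4x_9}{(x_9+\eps x_4)(x_9+x_7)},\qquad
v_2=\frac{nx_5x_9}{(x_9+\eps x_5)(x_9+\eps x_7)},\qquad
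v_3=\frac{x_6}{x_9+\eps x_6}.
\]
We call a quantity \emph{negligible} if it is $O(n^k\eps)$ for some fixed $k$, and write $\simeq$ for equality up to such terms.

Fix $\omega=(\alpha,\gamma,\zeta,V_0,\tau,T)$, with $(\alpha,\gamma,\zeta,V_0)$ close to $(9,5,0,1)$, with $T$ small and with $0<\tau<T/2$. These requirements do not depend on $n$. Let $V=V_0+t$ and
\[
h(c,t)=\frac{\alpha c}{V+\zeta+c}-\frac{\gamma c}{V}+c,\qquad
\hat c(t)=\sqrt{\frac{\alpha V(V+\zeta)}{\gamma-V}}-V-\zeta .
\]
The concave function $h(\cdot,t)$ is maximal at $\hat c(t)$. On $[0,T]$, $\hat c$ is close to $1/2$ and $\dot{\hat c}$ is close to $11/16$. For $c$ near $1/2$, $h_{cc}$ is close to $-16/3$. Define
\begin{gather*}
c^*(t)=\hat c(\min\{t,\tau\}),\quad \sigma=\frac{V\dot{\hat c}}{\hat c},\quad
I_1(c)=\int_0^T\frac{c\,dt}{V+\zeta+c},\quad I_3(c)=\int_0^T\frac{c\,dt}{V},\\
\Xi(\omega)=\big(\alpha e^{I_1(c^*)},\ \sigma(0),\ \gamma e^{I_3(c^*)},\ \hat c(0)+\zeta,\ \hat c(0),\ V_0\big),
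\end{gather*}
and $\pi_n(x)=(x_4,nx_5,x_6,x_7,x_8,x_9)$. We consider \eqref{ocp} with
\[
t_f=T,\qquad \bar u=\hat c(\tau)-\hat c(0)-\sigma(0)/n,\qquad |\pi_n(x^0)-\Xi(\omega)|<\eps .
\]
For large $n$ we have $0<\bar u<T/2$. The estimates below hold as $n\to\infty$ with $\omega$ fixed, uniformly in $x^0$ and in the solution.

\step{1} \emph{Bounds on the state.}
Take any control. While $(x_4,x_6,x_7,x_8,x_9)$ stays near $(9,5,\frac12,\frac12,1)$, we have $\dot x_5\le1-nx_5/3$. Since $nx_5^0$ is close to $11/8$, this gives $nx_5\le3$, so $v_2$ and $\dot x$ are bounded by absolute constants. As $T$ is small, these bounds persist on $[0,T]$. In particular $v_e=v_2+\eps(v_1-v_3+1)$ is positive, and $\kappa=x_8\partial_5v_2$ satisfies
\[
n/3\le\kappa\le n,\qquad \dot\kappa=O(n).
\]
A smooth control-affine system with compact convex control set, whose trajectories stay in a compact set, has a compact set of trajectories (Filippov's theorem, see \cite{bp}). The target is closed and reachable, so a solution exists.

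\step{2} \emph{Only xylose is fed.}
If $\nu_0=0$, then $\ph_i\equiv\nu_1\ne0$ for all $i$, which contradicts $0<\bar u<T/2$. So take $\nu_0=1$. Put $p_i=q_i/\eps$, $p=(p_1,p_3,\lam_7)$ and $Y=\partial_7+\partial_8$. Equation \eqref{adj} yields
\begin{equation}\label{adjn}
\begin{aligned}
\dot\lam_7&=\eps p_1x_8\partial_7v_1+q_2x_8\partial_7v_2, &\qquad
\dot p_1&=p_1x_8\partial_4v_1-\dot\lam_7-2\dot\lam_8,\\
\dot\lam_8&=\eps(p_1v_1+p_3v_3-\lam_7)+q_2v_2, &
\dot p_3&=p_3x_8\partial_6v_3+\dot\lam_7-\dot\lam_8,\\
\dot\ph_2&=\kappa q_2, & \dot q_2&=\tilde\kappa q_2+\eps N,
\end{aligned}
\end{equation}
where
\[
\tilde\kappa=\kappa-Y(x_8v_2)=\kappa+O(1),\qquad N=\lam_7-p_1Y(x_8v_1)-p_3v_3 .
\]
The final values are $p(T)=(-1,1,1)$ and $q_2(T)=-1$. In the linear system for $(p,q_2)$, the only unbounded coefficient is $\tilde\kappa\ge n/4$, and it damps $q_2$ in backward time. By Gronwall's inequality $(p,q_2)$ is bounded, and then
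\begin{equation}\label{q2}
|q_2(t)|\le e^{-n(T-t)/4}+O(\eps).
\end{equation}
Thus $\lam_7$ and $\lam_8$ have total variation $O(1/n)$. It follows that $p_1\le-1/2$ and $\lam_4,\lam_6=O(\eps)$ on $[0,T]$, while $\lam_5=1+o(1)$ on $[0,T/2]$. Since $\bar u<T/2$, we have $\ph_2\le0$ somewhere in $[0,T/2]$. Hence $\nu_1\le-1+o(1)$. Therefore $\ph_1,\ph_3<0$ and $u_1=u_3=0$ on $[0,T]$.

\step{3} \emph{The biomass follows $c^*$.}
Consider any feasible control with $u_1=u_3=0$. By \eqref{bal},
\begin{equation}\label{near}
x_8+x_5\simeq\hat c(\tau)-(\bar u-x_2),\qquad x_7\simeq x_8+\zeta,
\end{equation}
and, up to a constant that does not depend on the control, $x_7(T)/\eps$ is exactly
\[
-x_5(T)/\eps-x_4(T)+x_6(T)+\int_0^Tx_8\,dt .
\]
Integrating the equations for $x_4$ and $x_6$, we find that this is $\simeq J(x_8)-x_5(T)/\eps$, where
\[
J(c)=-\alpha e^{I_1(c^*)-I_1(c)}+\gamma e^{I_3(c^*)-I_3(c)}+\int_0^Tc\,dt .
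\]
Let $\|\cdot\|$ be the norm of $L^2(0,T)$, and let $c$ take values near $1/2$. Expanding the exponentials and using the Cauchy--Schwarz inequality gives, with an absolute implied constant,
\[
J(c)-J(c^*)=\int_0^T\big(h(c,t)-h(c^*,t)\big)dt+O\big(T\|c-c^*\|^2\big).
\]
The function $m(t)=h_c(c^*(t),t)$ vanishes for $t\le\tau$, and $0\le m(t)\le C(t-\tau)$ afterwards. Since $T$ is small, Taylor's formula gives
\begin{equation}\label{conc}
\|c-c^*\|^2\le J(c^*)-J(c)-\int_0^Tm\,(c^*-c)\,dt\le C\|c-c^*\|^2 .
\end{equation}

We now construct a competitor. Define $\tau_n<\tau$ by $\hat c(\tau_n)+\sigma(\tau_n)/n=\hat c(\tau)$, so that $\tau-\tau_n=O(1/n)$. Let $u_2=\dot{\hat c}+\dot\sigma/n$ on $[0,\tau_n]$ and $u_2=0$ afterwards. This control is feasible. On $[0,\tau_n]$, \eqref{near} shows that $\eta=x_8-\hat c$ satisfies $nx_5\simeq\sigma-n\eta$, whence
\[
\dot\eta\simeq\frac{nx_5x_8-\sigma\hat c}{V}\simeq\frac{\sigma-nx_8}{V}\,\eta .
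\]
The coefficient is negative and $\eta(0)\simeq0$, so $\eta\simeq0$. After $\tau_n$ we have $x_8\simeq\hat c(\tau)-x_5$ and $x_5\le\frac3ne^{-n(t-\tau_n)/3}$. Hence $x_5(T)/\eps$ is negligible and, up to negligible terms,
\[
|x_8-c^*|\le Cn^{-1}e^{-n|t-\tau|/3}\quad\text{on }[0,T].
\]
By the upper bound in \eqref{conc}, the competitor has $J(x_8)\ge J(c^*)-O(n^{-3})$.

An optimal trajectory does at least as well and has $x_5(T)\ge0$, so it satisfies the same inequality. By \eqref{near} it also has $x_8\le c^*$ on $[\tau,T]$, up to a negligible term. The lower bound in \eqref{conc} then gives
\begin{equation}\label{L2}
\|x_8-c^*\|^2=O(n^{-3}).
\end{equation}

\step{4} \emph{A singular arc.}
By \eqref{L2}, there is an interval $[t_0,t_0+1/n]\subset[0,n^{-1/2}]$ on which the integral of $(x_8-\hat c)^2$ is $O(n^{-7/2})$. We work on this interval, with $s=n(t-t_0)\in[0,1]$ and a prime for $d/ds$.

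The function $\xi=n(x_8-\hat c)$ tends to $0$ in $L^2(ds)$, and $\xi''=O(1)$. By interpolation, $\xi'\to0$ uniformly. In other words $\dot x_8=w+o(1)$, where $w=\dot{\hat c}(0)\in(0,1)$. As $\dot x_8\simeq x_8v_2\simeq nx_5x_8/V$, we obtain
\begin{equation}\label{lim}
\pi_n(x)=\Xi(\omega)+o(1),\qquad (nx_5)'=\dot x_5=u_2-w+o(1).
\end{equation}
In particular $nx_5$ varies by $o(1)$. So $u_2$ can be constantly $0$ or constantly $1$ only on $s$-intervals of length $o(1)$, and every $s$-interval without zeros of $\ph_2$ has length $o(1)$.

Next, $N$ is a smooth function of $p$ and $(x_4,x_6,x_7,x_8,x_9)$, with derivatives bounded uniformly in $n$. These arguments have bounded first derivatives in $t$. The second derivatives of $x_4,x_6,x_9$ are bounded too. By \eqref{adjn} and \eqref{q2}, $\ddot p=O(1+n|q_2|)=O(1)$ on our interval. Finally, $\ddot x_7$ and $\ddot x_8$ both equal $\kappa\dot x_5+O(1)$. Therefore
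\begin{equation}\label{N}
\frac{\ddot N}{n}=-\Gamma\,(u_2-w)+o(1),\qquad \Gamma=\frac{\kappa}{n}\,p_1Y^2(x_8v_1).
\end{equation}
Here $p_1\le-1/2$, and
\[
Y^2(x_8v_1)\simeq-\frac{2x_4(x_9+x_7-x_8)}{(x_9+x_7)^3}
\]
is close to $-16/3$. So $\Gamma$ lies between two positive constants.

Put $\rho(t)=\exp\int_{t_0}^t\tilde\kappa$ and
\[
z_1=\frac{n^2\ph_2}{\eps},\quad z_2=\frac{n^2q_2}{\eps\rho},\quad z_3=nN,\quad z_4=\dot N,\qquad
g_1=\frac{\kappa\rho}{n},\quad g_2=\frac1\rho .
\]
By \eqref{adjn}, \eqref{N} and the maximization condition, these functions of $s$ satisfy the assumptions of Lemma~\ref{ext} for large $n$, with $K$ independent of $n$. Hence $\ph_2\equiv0$ for $s\in[1/3,2/3]$. There $z_4\equiv0$, so \eqref{N} gives $u_2=w+o(1)\in(0,1)$. This proves (a).

\step{5} \emph{No fixed polynomial.}
We claim that $\Xi$ is a local diffeomorphism. Its components $\sigma(0)$, $\hat c(0)+\zeta$, $\hat c(0)$, $V_0$ do not depend on $(\tau,T)$, and they determine $(\alpha,\gamma,\zeta,V_0)$ smoothly. Indeed, the logarithmic derivative of $\hat c+V+\zeta$ at $t=0$ gives $\gamma$, and its value then gives $\alpha$. Furthermore, the $T$-derivative of $(I_1(c^*),I_3(c^*))$ is close to $(\frac13,\frac12)$. Its $\tau$-derivative is
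\[
\dot{\hat c}(\tau)\int_\tau^T\Big(\frac{V+\zeta}{(V+\zeta+c^*)^2},\ \frac1V\Big)dt,
\]
a positive multiple of a vector close to $(\frac49,1)$. These two vectors are independent, which proves the claim.

Suppose that (b) fails for infinitely many $n$. Write the corresponding polynomials as $P_n\circ\pi_n$, where $\deg P_n\le d$ and the coefficient vector of $P_n$ has norm one. A subsequence converges to a polynomial $P_\infty\ne0$. By \eqref{lim}, $P_\infty(\Xi(\omega))=0$ for every $\omega$ considered above. So $P_\infty$ vanishes on an open set, a contradiction. Thus (a) and (b) both hold for all large $n$.
\fin

\section{Conclusions}\label{concl}

For positive initial biomass, identities \eqref{M} and \eqref{bal} replace the eight steps of the proof in \cite{gp}. They give assertion (B) with a polynomial of degree one that depends on the initial state. They give assertion (A) on intervals of fixed type and on all short intervals. Whether one and the same control must be bang-bang on all of $[0,t_f]$ is not settled here.

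Without a preferred substrate, two controls can be singular together only when the third substrate is absent. A single singular control, on the other hand, can be optimal for an open set of initial states. The constants in our example are extreme, and it remains to be seen whether this also happens for measured ones such as those of \cite{hhm}.

\end{document}
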